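# The price of hidden confounding under covariate shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden confounder turns a shift in the covariates into a shift in the conditional law of the outcome. Existing methods handle the second shift by identifying a causal or invariant predictor, or by postulating a bound on its size. We show that unlabeled covariates already provide a bound. Consider additive shifts and Gaussian covariates whose target-to-source density ratio has supremum $M$. For every structural function, confounding mechanism and predictor, the target mean squared error is at most $2M$ times the source error. The best constant is at least $M+1$, with equality when the means agree. Prediction intervals obey a square-root law: source miscoverage $\alpha$ implies target miscoverage at most $1.18\{2\alpha/\Phi(-\sqrt{2\log M})\}^{1/2}$, which is optimal up to the factor $1.18$. The bounds are dimension free, remain stable as identifiability vanishes, and give finite-sample intervals from a single labeled environment. When $M=\infty$, no such intervals exist.

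## 1 Introduction

Predictive models are often validated in one population and deployed in another, where only covariates are recorded. If the law of $Y\mid X$ is common to both, the cost of the move is classical. Any nonnegative loss grows at most by the supremum $M$ of the covariate density ratio, and prediction intervals can be repaired by reweighting (Tibshirani et al., 2019). Under hidden confounding this argument fails, because shifting $X$ changes what $X$ reveals about the confounder.

One line of research treats the resulting $Y\mid X$ shift through a sensitivity parameter supplied by the analyst (Jin et al., 2023; Ai and Ren, 2024). Another exploits a structural model. In linear models, robust risks have been obtained from heterogeneous labeled environments (Rothenhäusler et al., 2021; Kostin et al., 2025). Dharmakeerthi et al. (2024) use an unlabeled target, with a bound that involves the unknown confounding coefficients. In nonlinear models, Christiansen et al. (2022), Gnecco et al. (2023) and Holovchak et al. (2026) construct particular stable predictors from an exogenous variable observed during training.

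Generative Invariance (GI; García Meixide and Ríos Insua, 2024) reconstructs the target law from the causal parameters and the first two moments of the unlabeled target covariates. Its Bayesian version (García Meixide and Ríos Insua, 2025) yields predictive posteriors, and lets the prior take over as identifiability weakens. Both require the implied target variance to be nonnegative, the *causal Mahalanobis condition*. This condition is used there as a hypothesis, but it is also information: the confounder cannot account for more covariate variation than the target contains. We therefore ask: **when nothing is identified, how far does the observable $X$ shift limit the damage done by the unobservable $Y\mid X$ shift?**

We answer this without assuming linearity of the outcome, Gaussian errors or a bound on the strength of confounding. For squared loss, confounding at most doubles the classical constant $M$. For coverage, it replaces the linear dependence on $\alpha$ by a square root.

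The closest result we know is due to Dong and Ma (2023). For additive functions of two Gaussian blocks with unchanged marginals, they bound the ratio of target to source error by $2/(1-s)$, where $s$ is the largest canonical correlation between the blocks. Applied to the covariates and the confounder, and combined with reweighting, their argument gives $2M/(1-s)$. This diverges under weak identifiability, where $s\to1$. Simchowitz et al. (2023) treat general additive models but need a density ratio for the two blocks jointly, which need not exist here. We remove the factor $1/(1-s)$, find the exact constant for equal means, and obtain matching bounds for coverage, which neither work considers.

## 2 Method

Let $e=1$ index the labeled source and $e=0$ the unlabeled target, with $X_e\in\mathbb R^p$ and $Y_e\in\mathbb R$.

**Assumption 1 (Stable confounding).** *For a measurable $f$,*
$$X_e\leftarrow H+A_e,\qquad Y_e\leftarrow f(X_e)+\varepsilon,$$
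*where $(H,\varepsilon)$ has the same law in both environments and is independent of $A_e$.*

**Assumption 2 (Gaussian covariates).** *$X_e\sim N(\mu_e,\Sigma_e)$ with $\Sigma_e\succ0$ and density $p_e$.*

None of $H$, $A_e$ and $\varepsilon$ is observed, and the dependence between $H$ and $\varepsilon$ is arbitrary.

The Gaussian GI model is a special case. There $f$ is affine and $(X_e,\varepsilon)$ is jointly Gaussian, with $\mathbb E\varepsilon=0$ and with $\sigma^2=\operatorname{Var}\varepsilon$ and $K=\operatorname{Cov}(X_e,\varepsilon)$ invariant. Assumption 1 then holds with $H=K\varepsilon/\sigma^2$.

Write $r=p_0/p_1$, $M=\sup r$, $\Delta=\Sigma_1-\Sigma_0$ and $\delta=\mu_1-\mu_0$. Then $M<\infty$ if and only if $\Delta\succeq0$ and $\delta\in\operatorname{range}\Delta$. In that case
$$M=Ve^{D^2/2},\qquad V=\Big(\frac{\det\Sigma_1}{\det\Sigma_0}\Big)^{1/2},\qquad D^2=\delta^\top\Delta^+\delta .$$
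All three quantities depend only on the covariate laws. We write $\Phi$ for the standard normal distribution function. Proofs are collected in Supplement A.

### 2.1 Point prediction under hidden confounding

Fix the two covariate laws. Let $\kappa$ be the smallest constant such that
$$\mathbb E\,(Y_0-g(X_0))^2\le\kappa\;\mathbb E\,(Y_1-g(X_1))^2$$
for every measurable predictor $g$ and every model satisfying Assumption 1 with these laws. Without confounding, the answer would be $M$.

**Theorem 1 (Risk transfer).** *Under Assumptions 1–2, if $1<M<\infty$, then*
$$M+1\le\kappa\le2M .$$
*If $\mu_0=\mu_1$, then $\kappa=M+1$. Moreover, $\kappa/M\to1$ as $M\to\infty$, uniformly over the dimension and the covariate laws.*

The factor 2 is optimal, since the two bounds meet as $M\to1$. Thus an arbitrarily small covariate shift can double the error of some predictor. For large shifts, confounding adds a vanishing fraction to the worst case.

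The proof couples the environments through a point $Z$ lying between $X_0$ and $X_1$, given which $X_1$ is independent of $\varepsilon$. Conditioning to create independence is familiar from decoupling (de la Peña and Giné, 1999). The constants come from choosing the covariance of $Z$ as the geometric mean of $\Sigma_0$ and $\Sigma_1$.

### 2.2 Calibration under hidden confounding

A prediction interval is a map $C(x)=[a(x),b(x)]$ with measurable, possibly infinite, endpoints. For $\alpha\in(0,1)$, let $\beta^\star(\alpha)$ be the supremum of $\mathbb P\{Y_0\notin C(X_0)\}$ over all models as above and all intervals with $\mathbb P\{Y_1\notin C(X_1)\}\le\alpha$. Put $c_\star=4-2\sqrt2<1.18$.

**Theorem 2 (Square-root law).** *Under Assumptions 1–2, let $1<M<\infty$ and $t=\{2\alpha/\Phi(-D)\}^{1/2}$. Then*
$$\min\{1,t\}\;\le\;\beta^\star(\alpha)\;\le\;\min\big\{c_\star\sqrt V\,t,\ \ \sqrt V\,t+\sqrt{\log V}\big\}. \tag{1}$$
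*In particular,*
$$\beta^\star(\alpha)\le c_\star\left\{\frac{2\alpha}{\Phi(-\sqrt{2\log M})}\right\}^{1/2}, \tag{2}$$
*and every valid bound depending only on $(\alpha,M)$ is at least $\min\big[1,\{2\alpha/\Phi(-\sqrt{2\log M})\}^{1/2}\big]$.*

No moments of $Y$ are needed. The theorem applies to every realized interval, whether credible or conformal. A guarantee on the source that holds conditionally on the training data therefore transfers to the target in the same form. The constant $M$ may also be estimated.

**Corollary 1 (Finite-sample intervals).** *Under Assumptions 1–2, let $\hat M\in[1,\infty]$ satisfy $\mathbb P(\hat M\ge M)\ge1-\eta$, and let $\beta\in(0,1)$. Calibrate any fitted predictor by split conformal prediction with absolute residuals, on an independent labeled source sample, at miscoverage level*
$$\hat\alpha=\beta^2\,\Phi\big(-(2\log\hat M)^{1/2}\big)/2.75 .$$
*The resulting interval covers a new target outcome with probability at least $1-\beta-\eta$.*

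For example, $\hat M$ can be the supremum of $M$ over a confidence region for $(\mu_e,\Sigma_e)_{e=0,1}$, which requires no labels. The interval is bounded once the calibration sample has at least $1/\hat\alpha$ points.

### 2.3 Predictive posteriors without identifiability

We return to the Gaussian GI model, with an intercept and one labeled environment. Fix the source law, so that $Y_1\mid X_1=x\sim N(\hat y(x),\tau^2)$ with $\tau>0$. Let $\Lambda=\Sigma_0^{-1}-\Sigma_1^{-1}$.

Every $K$ reproduces this law, on taking $f(x)=\hat y(x)-K^\top\Sigma_1^{-1}(x-\mu_1)$ and $\sigma^2=\tau^2+K^\top\Sigma_1^{-1}K$. The corresponding GI predictive law is
$$Y_0\mid X_0=x\ \sim\ N\big(\hat y(x)-K^\top\nabla\log r(x),\ \tau^2-K^\top\Lambda K\big). \tag{3}$$
The causal Mahalanobis condition thus reads $K^\top\Lambda K\le\tau^2$. We call such $K$ admissible.

**Theorem 3 (Predictive dichotomy).**

*(i) Let $M<\infty$ and $z>0$. The union over admissible $K$ of the central intervals of (3) with probability $1-2\Phi(-z)$ is*
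$$\hat y(x)\pm\tau\sqrt{z^2+2\log\{M/r(x)\}}. \tag{4}$$

*(ii) Let $M=\infty$. Every interval with finite endpoints, built from labeled source data and unlabeled target data, has infimum target coverage zero over admissible $K$.*

The band (4) has conditional coverage for every admissible $K$. It also contains the central interval of any mixture of the laws (3), so it marks the limit of what a prior can do. Part (i) resembles the omitted variable bounds of Cinelli and Hazlett (2020), with the target covariance taking the place of a sensitivity parameter. Part (ii) shows that the hypothesis $M<\infty$ is necessary even in the linear model. For a pure translation of the covariates, some identifying information is indispensable.

### 2.4 Non-Gaussian covariates

The upper bounds need only a Gaussian perturbation and a one-sided curvature condition on the target.

**Theorem 4 (Non-Gaussian targets).** *Let Assumption 1 hold with $A_1=A_0+B$, where $B\sim N(\delta,\Delta)$ is independent of $(A_0,H,\varepsilon)$ and $\delta\in\operatorname{range}\Delta$. Suppose $X_0$ has a positive density such that $\log p_0(x)+\frac12x^\top\Sigma^{-1}x$ is convex for some $\Sigma\succ0$. Redefine $V=\det(I+\Sigma^{-1}\Delta)^{1/2}$ and $M=Ve^{D^2/2}$.*

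*Then every predictor has target mean squared error at most $2M$ times its source error, and at most $M+1$ times if $\delta=0$. Every interval with source miscoverage at most $\alpha$ has target miscoverage at most $c_\star\{2V\alpha/\Phi(-D)\}^{1/2}$.*

The condition holds for every location mixture of Gaussians with covariance $\Sigma$. It also holds, for suitable $\Sigma$, for every positive density with bounded log-Hessian, including Student laws.

## 3 Results

The numbers below are evaluations of the formulas in Section 2.

### 3.1 Single source example

Let $X_0\sim N(0,0.64)$ and $X_1\sim N(0.3,1)$, so that $V=1.25$, $D=0.5$ and $M\approx1.42$. Theorem 1 gives $2.41\le\kappa\le2.84$, whereas the canonical correlation argument gives about $14.2$.

For 90% target coverage, source miscoverage $0.00089$ suffices by (1), and no level above $0.00155$ suffices in general. With Gaussian source residuals, the sufficient level means a half-width of about $3.3$ standard deviations instead of $1.64$. If the linear model is trusted, (4) reduces this to $1.69$ at the target mean.

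### 3.2 Multiple sources example

Consider the hierarchical model of García Meixide and Ríos Insua (2025) with a common covariance. Environment means are drawn from $N(\bar\mu,\Sigma_\mu)$ with $\Sigma_\mu\succ0$, and $X$ is the environment mean plus $H\sim N(0,\Sigma)$. Let the source be a unit from a random environment, and the target a fixed environment with mean $\mu_0$. Then
$$V=\det(I+\Sigma^{-1}\Sigma_\mu)^{1/2},\qquad D^2=(\mu_0-\bar\mu)^\top\Sigma_\mu^{-1}(\mu_0-\bar\mu).$$
Here $M$ is always finite, so performance averaged over environments controls performance in each one.

Now let $\Sigma_\mu\to0$ with $D$ fixed, so that identifiability vanishes. The risk bound tends to $2e^{D^2/2}$. The two sides of (1), capped at one, meet:
$$\beta^\star(\alpha)\longrightarrow\min\big\{1,\sqrt{2\alpha/\Phi(-D)}\big\}.$$

| Source coverage | $D=0$ | $D=1$ | $D=2$ |
|---|---|---|---|
| .95 | .55 | .21 | 0 |
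| .99 | .80 | .64 | .06 |
| .999 | .94 | .89 | .70 |

*Table 1: Exact worst-case target coverage in the limit of vanishing heterogeneity, to two decimals.*

The covariate laws merge in total variation in this limit. Without confounding, every entry would equal the source coverage.

### 3.3 Two counterexamples

A bounded density ratio does not suffice for arbitrary shifts. Let $H\sim N(0,1)$, $A_0=0$ and $A_1=\pm1$ with equal probabilities, so that $r\le e^{1/2}$. With $f(x)=\cos\pi x$ and $\varepsilon=\cos\pi H$, we have $Y_1=0$ but $Y_0=2\cos\pi H$. The average in Section 3.2 must therefore be over the population of environments, and not over a fixed finite list.

Some structure on the outcome is also needed. If $A_0=0$, $A_1$ is nondegenerate Gaussian and $Y=1\{X=H\}$, then $Y_1=0$ and $Y_0=1$.

## 4 Discussion

With stable confounding and Gaussian covariates, a bounded density ratio is exactly the condition under which one labeled environment supports prediction in another. The causal function need not be identified, and no sensitivity parameter has to be chosen.

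Two constants remain undetermined. We do not know the exact value of $\kappa$ when the means differ, nor whether $c_\star$ can be replaced by 1 in (2). Our extremal examples oscillate rapidly, so smoothness assumptions on $f$ and on the predictor may give smaller bounds. It would also be useful to know how many sampled environments are needed to estimate the population averages in Section 3.2 efficiently.

## Supplement A: theorem proofs

### Preliminaries

An invertible affine change of the covariates preserves Assumption 1 and the quantities $M,V,D$. We may therefore take
$$\mu_0=0,\qquad\mu_1=\delta,\qquad\Sigma_1=I,\qquad\Sigma_0=\operatorname{diag}(s_j^2),\quad s_j>0.$$
Then $\log r(x)=\log V+\frac12\sum_j\{(x_j-\delta_j)^2-x_j^2/s_j^2\}$. This is bounded above exactly when all $s_j\le1$, with $\delta_j=0$ whenever $s_j=1$.

Assume this, and let $J=\{j:s_j<1\}$. Sums below run over $J$. Put $m=\log M$ and $x_j^*=-\delta_js_j^2/(1-s_j^2)$ for $j\in J$, with $x_j^*=0$ otherwise. Completing the square gives
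$$L(x):=\log\frac M{r(x)}=\sum\frac{1-s_j^2}{2s_j^2}(x_j-x_j^*)^2,\qquad D^2=\sum\frac{\delta_j^2}{1-s_j^2},\qquad m=\log V+\frac{D^2}2 .$$

**The coupling.** Let $B\sim N(\delta,\Delta)$. The characteristic functions satisfy $\varphi_H\varphi_{A_1}=\varphi_{X_1}=\varphi_H\varphi_{A_0}\varphi_B$. Since $\varphi_{X_1}$ has no zeros, neither has $\varphi_H$, and so $\varphi_{A_1}=\varphi_{A_0}\varphi_B$. We may thus realize both environments on one space, with the same $\varepsilon$ and with $X_1=X_0+B$, where $B$ is independent of $(X_0,\varepsilon)$. In particular, the two environments coincide if $M=1$.

Put $u_j=s_j(1-s_j)$. Split $B=B'+B''$ into independent parts with independent coordinates
$$B'_j\sim N(0,u_j),\qquad B''_j\sim N(\delta_j,1-s_j),$$
and set $Z=X_0+B'$. Given $Z$, the vector $X_1=Z+B''$ is independent of $(X_0,\varepsilon)$.

**Lemma 1.** *The law of $(X_1,Z)$ has density*
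$$\omega(x,z)=\frac1{r(x)}\exp\Big\{-\zeta^\top v(x)-\tfrac12\|v(x)\|^2\Big\}$$
*with respect to the law of $(X_0,Z)$, where, for $j\in J$,*
$$\zeta_j=\frac{z_j-x_j}{\sqrt{u_j}},\qquad v_j(x)=\frac{(1-s_j)x_j+s_j\delta_j}{\sqrt{u_j}}.$$
*At $(x,z)=(X_0,Z)$, the vector $\zeta$ is standard normal and independent of $(X_0,\varepsilon)$. Moreover, $\|v(x)\|\le\sqrt{L(x)}+D/\sqrt2$.*

*Proof.* Given $X_0=x$, the $Z_j$ are independent $N(x_j,u_j)$. We have $\operatorname{Var}Z_j=s_j$, and $Z_j$ has covariance $s_j$ with the $j$th coordinate of $X_1$. Hence, given $X_1=x$, the $Z_j$ are independent $N(s_j(x_j-\delta_j),u_j)$. For $j\notin J$ both laws are the point mass at $x_j$. Multiplying the ratio of these conditional laws by $p_1/p_0$ gives $\omega$. The claim on $\zeta$ holds because $Z-X_0=B'$.

Finally,
$$\|v(x)-v(x^*)\|^2=\sum\frac{2s_j}{1+s_j}\cdot\frac{1-s_j^2}{2s_j^2}(x_j-x^*_j)^2\le L(x),$$
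$$\|v(x^*)\|^2=\sum\frac{s_j}{1+s_j}\cdot\frac{\delta_j^2}{1-s_j^2}\le\frac{D^2}2.\qquad\square$$

**Lemma 2.** *Let $\rho(x)=\mathbb E[\omega/(1+\omega)\mid X_0=x]$, with $\omega=\omega(X_0,Z)$. Then $\rho\ge1/(2M)$. If $\delta=0$, then $\rho\ge1/(M+1)$. Also $\rho\ge(1-o(1))/M$ as $M\to\infty$, where the $o(1)$ term depends only on $M$.*

*Proof.* Let $G\sim N(0,1)$ and, for $y>0$ and $d\ge0$, define
$$F(y,d)=\mathbb E\,\frac1{1+ye^{d^2/2+dG}} .$$
By Lemma 1, $\rho(x)=F(Me^{-L},d)$ with $L=L(x)$ and $d=\|v(x)\|$. We use three properties of $F$.

(a) *$F$ is nonincreasing in $d$.* Write $F(y,d)=\mathbb E[Q_d/(Q_d+y)]$ with $Q_d=e^{-dG-d^2/2}$. Increasing $d$ multiplies $Q_d$, in law, by an independent factor of mean one. Since $q/(q+y)$ is concave in $q$, Jensen's inequality applies.

(b) *For $k\ge1$, the quantity $F(ke^{-d^2/2},d)=\mathbb E(1+ke^{dG})^{-1}$ is nondecreasing in $d$.* Averaging over the sign of $G$ turns it into
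$$\frac12-\frac12\,\mathbb E\,\frac{k^2-1}{1+k^2+2k\cosh dG}.$$

(c) *$F(y,d)=y^{-1}\mathbb E\operatorname{expit}(\log y-d^2/2+dG)$*, where $\operatorname{expit}q=e^q/(1+e^q)$. This follows from the identity $\mathbb E\phi(G)=\mathbb E[\phi(G-d)e^{dG-d^2/2}]$.

Lemma 1 gives $d\le\sqrt L+\sqrt m\le\sqrt{2(L+m)}$. By (a),
$$\rho(x)\ge\Gamma(L):=F\big(Me^{-L},\sqrt{2(L+m)}\big).$$
By (b) with $k=M^2$, the function $\Gamma$ is nondecreasing. By (c) and symmetry,
$$\Gamma(0)=M^{-1}\,\mathbb E\operatorname{expit}(\sqrt{2m}\,G)=\frac1{2M}.$$
This proves the first claim.

If $\delta=0$, then $d^2\le L$, and Jensen's inequality gives $\rho(x)\ge(1+Me^{-L+d^2})^{-1}\ge(1+M)^{-1}$.

For the last claim, first let $L\ge1$. By (c),
$$M\rho(x)\ge M\Gamma(1)=e\,\mathbb E\operatorname{expit}\big(-2+\sqrt{2m+2}\,G\big)\longrightarrow e/2>1 .$$
If $L<1$, then $d\le1+\sqrt m$, and (c) gives
$$M\rho(x)\ge\mathbb E\operatorname{expit}\big\{m-1-\tfrac12(1+\sqrt m)^2-(1+\sqrt m)|G|\big\}\longrightarrow1.\qquad\square$$

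**Oscillations.** For the lower bounds we have $M>1$, and may assume $1\in J$. We take $H=X_0$, $A_0=0$ and $A_1=B$. The first coordinates $(\xi_0,\xi_1)$ of $X_0$ and $X_1$ then have a joint density. For bounded measurable $\Psi$ and 1-periodic step functions $q_0,q_1$, the Riemann–Lebesgue lemma for periodic functions gives
$$\mathbb E\big[\Psi(X_0,X_1)\,q_0(n\xi_0)\,q_1(n\xi_1)\big]\longrightarrow\mathbb E\Psi(X_0,X_1)\int_0^1q_0\int_0^1q_1\qquad(n\to\infty). \tag{5}$$

### Proof of Theorem 1

**Upper bounds.** Let $h=f-g$ and $R_e=h(X_e)+\varepsilon$, and assume $\mathbb ER_1^2<\infty$. Given $Z$, the variables $h(X_1)$ and $\varepsilon$ are independent and have a square integrable sum, so each is conditionally square integrable. Put $c(Z)=\mathbb E[\varepsilon\mid Z]$. Conditional independence and Lemma 1 give
$$\begin{aligned}\mathbb ER_1^2&=\mathbb E\{h(X_1)+c(Z)\}^2+\mathbb E\{\varepsilon-c(Z)\}^2\\&=\mathbb E\big[\omega\,\{h(X_0)+c(Z)\}^2+\{\varepsilon-c(Z)\}^2\big].\end{aligned}$$
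For real $y_1,y_2$ we have $\omega y_1^2+y_2^2\ge\frac\omega{1+\omega}(y_1+y_2)^2$. Since $B'$ is independent of $(X_0,\varepsilon)$,
$$\mathbb ER_1^2\ge\mathbb E\Big[\frac\omega{1+\omega}R_0^2\Big]=\mathbb E\big[\rho(X_0)R_0^2\big]. \tag{6}$$
Lemma 2 now yields all three upper bounds.

**Lower bound.** Fix $\eta>0$ and let $O=\{r>M-\eta\}$, a nonempty open set. Let $q$ be a 1-periodic step function with values $\pm1$ and mean zero. Take
$$g=0,\qquad f(x)=r(x)1_O(x)q(nx_1),\qquad\varepsilon=1_O(X_0)q(n\xi_0).$$
Then $\mathbb EY_0^2=\int_O(1+r)^2p_0$. By (5), the cross term in $\mathbb EY_1^2$ vanishes in the limit, so
$$\mathbb EY_1^2\longrightarrow\int_Or^2p_1+\int_Op_0=\int_O(1+r)p_0 .$$
Hence $\kappa\ge1+M-\eta$ for every $\eta>0$. $\square$

### Proof of Theorem 2

**Upper bound.** We first treat one tail. For measurable $h:\mathbb R^p\to[-\infty,\infty]$, let
$$S=\{h(X_0)+\varepsilon>0\},\qquad\beta_+=\mathbb P(S),\qquad\alpha_+=\mathbb P\{h(X_1)+\varepsilon>0\}.$$

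*Step 1: two copies of the target.* Let $\omega^\circ,v^\circ,L^\circ$ be the objects of Lemma 1 when $\delta$ is replaced by $0$. The variable $Z$ is unchanged by this replacement. Since $L^\circ\ge\|v^\circ\|^2$,
$$V\omega^\circ(x,z)\ \ge\ \chi(x,z):=\min\Big\{1,\ \exp\big(\tfrac12\|v^\circ(x)\|^2-\zeta^\top v^\circ(x)\big)\Big\}. \tag{7}$$

Let $\ell(y)=\delta^\top\Delta^+y$. The law $N(\delta,\Delta)$ has density $e^{\ell-D^2/2}$ with respect to $N(0,\Delta)$. Let $(X',\varepsilon')$ be a conditionally independent copy of $(X_0,\varepsilon)$ given $Z$. Put $N=\ell(Z-X_0)$ and $\chi=\chi(X_0,Z)$, and let $N',\chi',S'$ be the same objects for the copy.

Changing the mean of $B$ to zero, and then applying Lemma 1 conditionally on $Z$, we obtain
$$\begin{aligned}\alpha_+&=e^{-D^2/2}\,\mathbb E\big[1\{h(X')+\varepsilon>0\}\,\omega^\circ(X',Z)\,e^{N-N'}\big]\\&\ge M^{-1}\,\mathbb E\big[1\{h(X')+\varepsilon>0\}\,W\big],\qquad W:=1_S1_{S'}\,\chi\chi'\,e^{-|N-N'|}.\end{aligned}$$

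*Step 2: exchanging the copies.* On $S\cap S'$, we have $h(X')+\varepsilon>0$ if $h(X')\ge h(X_0)$, and $h(X_0)+\varepsilon'>0$ otherwise. The copies are exchangeable and $W$ is symmetric in them. Therefore
$$\alpha_+\ge\frac{\mathbb EW}{2M}. \tag{8}$$

*Step 3: positive definiteness.* The function $e^{-|y|}$ is a characteristic function. Hence $e^{-|y-y'|}=\langle k_y,k_{y'}\rangle$ for a continuous family of unit vectors $k_y$ in a real Hilbert space. Define $\psi(y)=\mathbb Ee^{-|y-N|}=\langle k_y,\mathbb Ek_N\rangle$. Conditional independence, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb EW=\mathbb E\big\|\mathbb E[1_S\chi k_N\mid Z]\big\|^2\ge\big\|\mathbb E[1_S\chi k_N]\big\|^2\ge\frac{\big(\mathbb E[1_S\,\chi\,\psi(N)]\big)^2}{\mathbb E\psi(N)}. \tag{9}$$

The variable $N=\ell(B')$ is centered Gaussian and independent of $(X_0,\varepsilon)$. Its variance is $\sum\frac{s_j}{1+s_j}\frac{\delta_j^2}{1-s_j^2}\le D^2/2$. Thus, with $G\sim N(0,1)$,
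$$\mathbb E\psi(N)\ge\mathbb Ee^{-D|G|}=2e^{D^2/2}\Phi(-D). \tag{10}$$
Also, $\psi$ is even and log-concave, hence nonincreasing in $|y|$.

*Step 4: removing $\chi$.* Condition on $(X_0,\varepsilon)$. Put $d=\|v^\circ(X_0)\|$ and $T=\zeta^\top v^\circ(X_0)$. The pair $(N,T)$ is then centered Gaussian, with $T\sim N(0,d^2)$. By the symmetry $B'\mapsto-B'$, we may replace $\chi$ in the conditional mean of $\chi\psi(N)$ by
$$\bar\chi(T)=\tfrac12\big(1+\min\{1,e^{d^2/2-|T|}\}\big),$$
which is nonincreasing in $|T|$.

The inequality of Khatri (1967) and Šidák (1967) states that $\mathbb P(|N|\le y_1,|T|\le y_2)\ge\mathbb P(|N|\le y_1)\,\mathbb P(|T|\le y_2)$ for every centered Gaussian pair. Integrating it over the level sets of $\psi$ and $\bar\chi$ gives
$$\mathbb E[\chi\psi(N)\mid X_0,\varepsilon]\ge\theta(X_0)\,\mathbb E\psi(N),\qquad\theta(X_0):=\mathbb E[\bar\chi(T)\mid X_0].$$
Together with (8)–(10), this shows
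$$\mathbb E[1_S\,\theta(X_0)]\le\sqrt{V\alpha_+/\Phi(-D)}. \tag{11}$$

*Step 5: two bounds on $\theta$.* Since $d^2/2-d|G|\ge-G^2/2$,
$$\theta\ge\tfrac12\big(1+\mathbb Ee^{-G^2/2}\big)=\tfrac12\big(1+2^{-1/2}\big)=1/c_\star .$$
Since $\bar\chi(T)\ge1-|T|/2$, we also have $\theta\ge1-d/2$, where $\mathbb Ed^2=\sum s_j(1-s_j)\le\log V$. The left side of (11) is therefore at least
$$\max\big\{\beta_+/c_\star,\ \beta_+-\tfrac12\sqrt{\log V}\big\}.$$

For an interval $[a,b]$, apply this to $(h,\varepsilon)=(f-b,\varepsilon)$ and to $(a-f,-\varepsilon)$. The two source tail probabilities satisfy $\sqrt{\alpha_+}+\sqrt{\alpha_-}\le\sqrt{2\alpha}$. Adding the two inequalities gives the upper bound in (1).

The function $e^{y^2/2}\Phi(-y)=\frac12\mathbb Ee^{-y|G|}$ decreases on $[0,\infty)$, and $D\le\sqrt{2m}$. Hence $\Phi(-D)/V\ge\Phi(-\sqrt{2m})$, which gives (2).

**Lower bound.** Fix $0<\beta<\min\{1,t\}$ and $0<\eta<0.1$. Let $\ell_0=\ell$ if $\delta\ne0$, and $\ell_0(x)=x_1$ otherwise. In both cases $\mathbb P\{\ell_0(B)\le0\}=\Phi(-D)$.

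Let $U=-\frac1{10}\arctan\ell_0$. Let $q$ be a 1-periodic step function taking the values $1,-1,0$ on fractions $\beta/2,\ \beta/2,\ 1-\beta$ of a period. Take
$$C=[-2,2],\qquad f(x)=q(nx_1)\{1+U(x)\},\qquad\varepsilon=q(n\xi_0)\{1+\eta-U(X_0)\}.$$
Then $Y_0=(2+\eta)q(n\xi_0)$, so the target miscoverage tends to $\beta$.

Both $|f|$ and $|\varepsilon|$ are below $1.3$. Hence $|Y_1|>2$ exactly when $q(n\xi_0)=q(n\xi_1)\ne0$ and $U(X_1)-U(X_0)>-\eta$. By (5), the source miscoverage tends to
$$\tfrac12\beta^2\,\mathbb P\{U(X_1)-U(X_0)>-\eta\}.$$
As $\eta\downarrow0$, this tends to $\frac12\beta^2\Phi(-D)<\alpha$. Thus $\beta^\star(\alpha)\ge\beta$, which proves the lower bound in (1).

For the final claim, fix $M$, take $p=1$, and let $V\downarrow1$ with $D^2=2\log(M/V)$. $\square$

### Proof of Corollary 1

Condition on $\hat M$ and the fitted predictor, and suppose $\hat M\ge M$. If $\hat M=\infty$, the interval is $\mathbb R$. Otherwise, let $\tilde\alpha$ be the source miscoverage of the realized interval. Split conformal prediction guarantees $\mathbb E\tilde\alpha\le\hat\alpha$ (Lei et al., 2018).

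By (2), which holds trivially when $M=1$, and by Jensen's inequality, the target miscoverage is at most
$$c_\star\big\{2\hat\alpha/\Phi\big(-(2\log\hat M)^{1/2}\big)\big\}^{1/2}\le\beta,$$
since $2c_\star^2<2.75$. The event $\hat M<M$ adds at most $\eta$. $\square$

### Proof of Theorem 3

(i) Here $\Lambda\succeq0$, $-\nabla\log r(x)=\Lambda(x-x^*)$ and $(x-x^*)^\top\Lambda(x-x^*)=2L(x)$. By Cauchy–Schwarz, the upper endpoint of the interval for $K$ exceeds $\hat y(x)$ by
$$K^\top\Lambda(x-x^*)+z\sqrt{\tau^2-K^\top\Lambda K}\ \le\ \tau\sqrt{z^2+2L(x)}.$$
Equality holds at $K=\tau(x-x^*)/\sqrt{z^2+2L(x)}$, and $-K$ attains the lower endpoint. The admissible set is convex and the endpoints are continuous in $K$, so the union is the whole band.

(ii) Some coordinate $j$ has either $s_j>1$, or $s_j=1$ and $\delta_j\ne0$. Then $\Lambda_{jj}\le0$, so $c$ times the $j$th unit vector is an admissible $K$ for every $c>0$. The joint law of the data and $X_0$ does not depend on $c$.

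Realize (3) for all $c$ with one independent $G\sim N(0,1)$. As $c\to\infty$,
$$Y_0/c\longrightarrow-\partial_j\log r(X_0)+\sqrt{-\Lambda_{jj}}\;G .$$
The limit has a continuous law if $s_j>1$, and equals $\delta_j$ otherwise. So $|Y_0|\to\infty$ almost surely, and the coverage tends to zero by dominated convergence. $\square$

### Proof of Theorem 4

Choose coordinates with $\Sigma+\Delta=I$ and $\Sigma=\operatorname{diag}(s_j^2)$, and construct $Z$ as before. Let $\pi'$ and $\pi''$ be the densities of $B'$ and $B''$ on $\mathbb R^J$. The law of $(X_1,Z)$ has density
$$\omega(x,z)=\frac{\mathbb E\,p_0(z-B')}{p_0(x)}\cdot\frac{\pi''(x-z)}{\pi'(z-x)},\qquad z-x\in\mathbb R^J, \tag{12}$$
with respect to the law of $(X_0,Z)$.

By convexity, $\log p_0$ is differentiable at almost every $x$. At such a point, for all $y$,
$$p_0(y)\ge p_0(x)\exp\big\{\nabla\log p_0(x)^\top(y-x)-\tfrac12(y-x)^\top\Sigma^{-1}(y-x)\big\}.$$
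The right side agrees with $p_0$ at $y=x$. It is a multiple of the $N(\nu_x,\Sigma)$ density, where $\nu_x=x+\Sigma\nabla\log p_0(x)$. Substituting it into (12) gives
$$\omega(x,z)\ge\omega_{\mathrm G}(x-\nu_x,\,z-\nu_x),$$
where $\omega_{\mathrm G}$ is the Gaussian expression in Lemma 1.

The law of $Z-X_0$ is unchanged, and the bounds of Lemma 2 hold at every point. They therefore hold for the present $\rho$, and (6) gives the risk bounds.

The same comparison with $\delta=0$ gives (7), with $v^\circ(x-\nu_x)$ in place of $v^\circ(x)$. Steps 1–4 of the proof of Theorem 2, and the bound $\theta\ge1/c_\star$, hold for any measurable vector field in that role. The coverage bound follows. $\square$
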